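# Universal Inductive Inference with Solomonoff's Bound in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Hirahara and Nanashima (ECCC, 2025) showed that if time-bounded Kolmogorov complexity is easy to approximate, then the output of any unknown efficient randomized program can be extrapolated in polynomial time. For programs of length $s$ and symbols of $n$ bits, their algorithm reaches accuracy $\epsilon$ and confidence error $\delta$ after $s\cdot\tilde O(n^2\epsilon^{-6}\delta^{-5})$ rounds.

Under the same assumption, we give a polynomial-time algorithm that needs $s\,\epsilon^{-2}\delta^{-1}$ rounds. We prove that this is optimal up to a constant factor, even for time-unbounded algorithms. The cumulative KL divergence of the algorithm is at most $s+3/2$, regardless of the horizon and of the running time of the source. We also obtain a polynomial-time predictor with finite total error on infinite sequences, and distributional and agnostic learners that use $O((s+\log\delta^{-1})\epsilon^{-2})$ samples.

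These results follow from one structural theorem: after an inverse-polynomial fraction of its mass is moved, every samplable distribution has a fully polynomial approximation scheme for *all* of its prefix probabilities. The proof combines (1) a dynamic program that turns a compressibility test into balanced weights on the prefix tree, and (2) a branching process that sums these weights.

## 1 Introduction

Solomonoff's predictor [Sol64] forecasts a sequence by Bayesian conditioning on a mixture of all programs. Its basic guarantee is that the total expected KL divergence from the true forecasts is bounded, essentially, by the length of the program that generates the data [Sol78]. The predictor is uncomputable. If the programs are restricted to run in time $t$, it becomes computable, but the obvious implementation takes exponential time.

Hirahara and Nanashima [HN25] gave a polynomial-time inference algorithm under the assumption $\mathrm{GapK^t\text{-}vs\text{-}K}\in\mathsf{pr\text{-}BPP}$, which holds if NP is easy on average. Their algorithm needs many more rounds than the Bayesian predictor. They also recover the Bayesian rate, but at a cost in time that is exponential in $1/\delta$.

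| | Time | Rounds |
|---|---|---|
| [HN23]; see [HN25, Proposition 4.12] | $2^{O(s)}\mathsf{poly}(t)$ | $O(s\epsilon^{-2}\delta^{-1})$ |
| [HN25, Theorem 2.2], known horizon | $t^{O(1/\delta)}$ | $O(s\epsilon^{-2}\delta^{-1})$ |
| [HN25, Theorem 2.1] | $\mathsf{poly}(t)$ | $s\cdot\tilde O(n^2\epsilon^{-6}\delta^{-5})$ |
| **Theorem 2.1 below** | $\mathsf{poly}(t)$ | $s\epsilon^{-2}\delta^{-1}$ |
| Lower bound [HN25, Proposition B.1] | any | $\Omega(s\epsilon^{-2}+s\delta^{-1})$ |
| **Lower bound, Proposition A.1 below** | any | $\Omega(s\epsilon^{-2}\delta^{-1})$ |

**The Statistical Price of Efficiency.** The earlier bounds leave open whether polynomial time forces a loss in accuracy.

**Question 1.1.** *Suppose that time-bounded Kolmogorov complexity is easy to approximate. Can a polynomial-time algorithm match the error bound of the Bayesian predictor?*

A second difference is qualitative. The algorithms of [HN25] err on a small *fraction* of the rounds, whereas Solomonoff's predictor makes a finite amount of error in total.

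**Question 1.2.** *Under the same assumption, is there a polynomial-time predictor with finite total error on every infinite source that runs within a given polynomial time bound?*

## 2 Our Results

We answer both questions affirmatively.

### 2.1 Inductive Inference with Optimal Round Complexity

We use the model and the assumption of [HN25]. Let $\Pi$ be a randomized program of length at most $s$ that prints symbols $x_1,\dots,x_m\in\{0,1\}^n$ within $t$ steps. Let $\mathcal X$ be their joint distribution. For a randomized algorithm $L$, write $L(x_{<i})$ for the distribution of its guess for $x_i$, and put

$$\Delta_i=\Delta_{\rm tv}\big(\mathcal X(\cdot\mid x_{<i}),L(x_{<i})\big),\qquad \mathrm{KL}_i=\mathrm{KL}\big(\mathcal X(\cdot\mid x_{<i})\,\|\,L(x_{<i})\big).$$

**Definition 2.1** ([HN25]). An algorithm $L$, given positive integers $n,s,t,\epsilon^{-1},\delta^{-1}$, solves *complexity-theoretic universal inductive inference with round complexity* $\sigma(s,n,\epsilon^{-1},\delta^{-1})$ if
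$$\Pr_{i\sim[m],\,x\sim\mathcal X}[\Delta_i>\epsilon]\le\delta$$
for all $m\ge\sigma$ and all $\Pi$ as above.

The assumption $\mathrm{GapK^t\text{-}vs\text{-}K}\in\mathsf{pr\text{-}BPP}$ means that, for some constant $c$, a bounded-error polynomial-time algorithm on input $(x,1^s,1^t)$ distinguishes $\mathrm K^t(x)\le s$ from $\mathrm K(x)>s+c\log(t|x|)$. It follows from $\mathsf{DistNP}\subseteq\mathsf{AvgBPP}$ [Hir20; GKLO22]. We call it **Assumption (G)**.

**Theorem 2.1.** *Under (G), complexity-theoretic universal inductive inference is solvable in time $\mathsf{poly}(t)$ with round complexity $s\,\epsilon^{-2}\delta^{-1}$.*

Appendix A gives a lower bound that matches this up to a constant factor. It holds already for $n=1$, provided that $s\ge c_0\log\log\epsilon^{-1}$ for a constant $c_0$. Theorem 2.1 is a consequence of the following cumulative bounds.

**Theorem 2.2.** *Under (G), there is a randomized algorithm $L$ that receives only $n,s,t$ and the past symbols, runs in time $\mathsf{poly}(n,s,t)$, and satisfies the following for all $m$ and $\Pi$ as above.*

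1. $\sum_{i=1}^m\mathbb E[\mathrm{KL}_i]\le s+3/2$.
2. *For each $\beta\in(0,1)$, with probability at least $1-\beta$, we have $\sum_{i=1}^m\Delta_i^2\le s+2+2\ln\beta^{-1}$.*

Item 1 implies (G) in turn (Appendix B), so the assumption of Theorem 2.2 cannot be weakened.

We next turn to infinite sequences. For a polynomial $p$ with nonnegative integer coefficients, call $\Pi$ a *$p$-time source* if, for every $i$, it always prints its $i$-th bit within $p(|\Pi|+i)$ steps.

**Theorem 2.3.** *Under (G), for every $p$ there is a randomized polynomial-time algorithm, whose only input is the sequence of past bits, such that for every $s\ge2$ and every $p$-time source of length at most $s$,*
$$\sum_{i=1}^{\infty}\mathbb E[\mathrm{KL}_i]=O(s\log s).$$
*In particular, $\Delta_i\to0$ with probability $1$.*

We do not know whether the factor $\log s$ is necessary.

### 2.2 Samplable Distributions Are Almost Computable

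A *sampler* is a length-preserving polynomial-time function $G$. Let $S_a$ be the distribution of $G(r)$ for $r\sim\{0,1\}^a$. For a distribution $M$ on strings, $M(x)$ denotes the probability that a sample *begins with* $x$.

**Theorem 2.4.** *Under (G), for every sampler there are distributions $R_a$ with support $\{0,1\}^a$ and a randomized algorithm with the following property. Put*
$$M_{a,\eta}=(1-\eta)S_a+\eta R_a.$$
*Given positive integers $a,\eta^{-1},\gamma^{-1}$ and any $x\in\{0,1\}^{\le a}$, the algorithm runs in time $\mathsf{poly}(a,\eta^{-1},\gamma^{-1})$ and outputs a number in $(1\pm\gamma)M_{a,\eta}(x)$ with probability at least $3/4$.*

For example, let $S_a$ be the time-bounded universal distribution. Then Bayesian conditioning is feasible on every context, for a prior that keeps a $1-\eta$ share of the weight of every program. Improving the dependence on $\eta^{-1}$ to polylogarithmic would imply $\mathsf{NP}\subseteq\mathsf{BPP}$ (Appendix B).

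Hirahara and Nanashima ask for a framework that covers both inductive inference and agnostic learning [HN25, Section 2.1]. Theorem 2.4 provides one.

**Corollary 2.1.** *Assume (G). Let $\mathcal D$ be a distribution on $\{0,1\}^n$ sampled in time $t$ by an unknown program of length at most $s$. Each of the following tasks is solvable with probability $1-\delta$ in time $\mathsf{poly}(s,t,\epsilon^{-1},\log\delta^{-1})$, using $O((s+\log\delta^{-1})\epsilon^{-2})$ independent samples.*

1. *Given samples from $\mathcal D$, output a circuit that samples a distribution within total variation distance $\epsilon$ of $\mathcal D$.*
2. *Given samples from an arbitrary distribution on $\{0,1\}^n\times\{\pm1\}$ with first marginal $\mathcal D$, output a randomized circuit with classification error at most $\mathrm{opt}+\epsilon$. Here $\mathrm{opt}$ is the least error of a function computed in time $t$ by a program of length at most $s$.*

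For comparison, [HN25] uses $O(s\epsilon^{-2}\log\delta^{-1})$ samples for the first task, and quotes the bound $\tilde O(s^3\epsilon^{-8}\log\delta^{-1})$ for the agnostic learner of [HN21].

### 2.3 Related Work

Impagliazzo and Levin [IL90] proposed time-bounded universal extrapolation. Hirahara and Nanashima [HN23] carried it out on average, assuming that one-way functions do not exist. Worst-case learning from average-case easiness was developed in [HN21; GK23; HN25]. A recent survey is [GNO26]. Ben-David, Chor, Goldreich, and Luby [BCGL92] showed that if one-way functions exist, then some samplable distribution is dominated by no polynomial-time computable one. Theorem 2.4 goes in the opposite direction.

The closest technique is the proof of the chain rule in [HN25, Lemma 5.1], which extends the proofs of symmetry of information in [Hir22; GK22]. Kabanets and Kolokolova [KK25] studied such chain rules independently. We take from [HN25] the idea of concatenating hash values and choosing their lengths by estimating the acceptance probability of a compressibility test. The new step is to optimize over the places at which the string is cut, and to use the optimum as a weight on the prefix tree.

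Sinclair and Jerrum [SJ89] discovered that polynomial-factor estimates on a self-reducibility tree can be refined to an approximation scheme. Our Lemma 6.1 is a variant of their principle. We prove it by the classical method of splitting and Russian roulette (see [KH51; AV94]).

## 3 Technical Overview

### 3.1 Balanced Weights

The chain rule of [HN25] cuts a string into blocks and loses $O(\log t)$ bits at each cut. We construct an object for which such losses do not accumulate.

**Definition 3.1.** A function $\mu:\{0,1\}^{\le N}\to(0,\infty)$ is *$D$-balanced* if $\sum_{v\succeq u}\mu(v)\le D\mu(u)$ for every $u$. The sum is over all extensions of $u$ of length at most $N$, including $u$.

Suppose that $\mu$ is efficiently computable and polynomially balanced. Then a branching process can visit each descendant $v$ of $u$ about $\mu(v)/\mu(u)$ times in expectation, with polynomial total work. This lets us estimate the sum below $u$ of any efficiently computable nonnegative function bounded by $\mu$, with error much smaller than $\mu(u)$.

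We apply this to the uniform distribution on the strings $G(r)r$. These strings are easy to recognize, and their mass below $x$ is $S_a(x)$. If $\mu$ dominates this distribution within a polynomial factor, we can estimate $S_a(x)$ with error much smaller than $\mu(x)$. Mixing in a little of a distribution built from $\mu$ makes this a relative error. All polynomial factors are thus paid in running time, and none in prediction loss.

### 3.2 Optimizing over Cuts

Choose some prefixes of $x$, hash each to some number of bits, and concatenate the results. Score this choice by the number of hash bits minus the number of bits needed to describe the choice. A dynamic program finds a choice of high score $\phi(x)$ for which the concatenation still looks random to the test.

If $x=G(r)r$, the score is at most $|r|+O(\log N)$, since otherwise the concatenation would be compressible. This holds for any number of cuts, because the score has already paid for them.

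On the other hand, for *any* prefix $u$ of $x$, the dynamic program considers the choice made for $u$ followed by *one* more hash value. By the leftover hash lemma, the admissible lengths of this last value obey Kraft's inequality up to a polynomial factor. Hence $2^{-\phi}$ is polynomially balanced.

**Organization of this paper.** Section 4 fixes conventions. Section 5 constructs the weights, and Section 6 proves Theorem 2.4. Section 7 proves Theorems 2.1–2.3, and Section 8 proves Corollary 2.1.

## 4 Preliminaries

We use base $2$ for $\log$ and for KL divergence. The empty string is $\Lambda$, and $u\prec v$ means that $u$ is a proper prefix of $v$. A sequence of symbols is identified with its concatenation, and $M(y\mid x)=M(xy)/M(x)$.

**Programs.** We fix an efficient universal machine with a random tape and a one-way output tape. Thus a fixed algorithm with a string $d$ hard-wired has a program of length $|d|+O(\log(|d|+2))$, which runs with polynomial slowdown. The length of a shortest deterministic program that prints $x$ is $\mathrm K(x)$. With time limit $t$, it is $\mathrm K^t(x)$. Fewer than $2^{k+1}$ strings have $\mathrm K(x)\le k$.

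**Samplers.** If a sampler depends on several integer parameters, we encode them in $a$ by a polynomially bounded tupling function. We choose it so that $a$ exceeds the number of coins and of output bits needed. Unused coins are ignored, and the output is padded with zeros. Using $s+1$ coins, a sampler can select each program of length at most $s$ with probability at least $2^{-s-1}$. We call this *drawing an $s$-bit program*.

**Approximation.** An FPRAS approximates a function within a factor $1\pm\gamma$ with probability $3/4$, in time polynomial in $a$ and $\gamma^{-1}$. Its outputs are dyadic rationals. Taking the median of $O(k)$ runs reduces the failure probability to $2^{-k}$.

**Probability.** We use the Hoeffding and Azuma inequalities, the chain rule for KL divergence, and Pinsker's inequality $\Delta_{\rm tv}^2\le\frac{\ln2}{2}\mathrm{KL}$. We also use the following.

**Lemma 4.1** (Leftover hash lemma [HILL99]). *Let $H$ be a uniform $k\times j$ matrix over $\mathbb F_2$, let $X$ be uniform on a nonempty set $Y\subseteq\{0,1\}^j$, and let $U_k$ be uniform on $\{0,1\}^k$, all independent. Then*
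$$\Delta_{\rm tv}\big((H,HX),(H,U_k)\big)\le\tfrac12\sqrt{2^k/|Y|}.$$

## 5 Balanced Weights from a Compressibility Test

**Lemma 5.1.** *Under (G), for every sampler $G$ there are a polynomial $D$ and functions $\mu_a:\{0,1\}^{\le2a}\to(0,\infty)$ such that:*

1. *$\mu_a(\Lambda)=1$, and $\mu_a$ is $D(a)$-balanced;*
2. *$\mu_a(G(r)r)\ge2^{-a}/D(a)$ for every $r\in\{0,1\}^a$;*
3. *the family $\mu_a$ has an FPRAS.*

*Proof.* Put $N=2a$, $\ell=2\lceil\log(N+1)\rceil$, and $V=\{G(r)r:r\in\{0,1\}^a\}$.

**Profiles.** A *profile* for $x\in\{0,1\}^{\le N}$ is a possibly empty list $\kappa=((i_1,k_1),\dots,(i_p,k_p))$ of integer pairs with $1\le i_1<\dots<i_p\le|x|$ and $0\le k_j\le N$. Each pair can be written in $\ell$ bits. Define
$$\mathrm{val}(\kappa)=\sum_{j=1}^p(k_j-\ell).$$

Let $H=(H_1,\dots,H_N)$, where $H_i$ is an $N\times i$ matrix over $\mathbb F_2$, and view $H$ as the string of all its entries. Let $H_i^k$ consist of the first $k$ rows of $H_i$. For a string $z$ of length $N^2-\sum_jk_j$, define
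$$\mathsf{Enc}(x,\kappa;H,z)=H\circ H_{i_1}^{k_1}x_{\le i_1}\circ\dots\circ H_{i_p}^{k_p}x_{\le i_p}\circ z.$$
Its length $B=|H|+N^2$ depends only on $a$. We write $\mathsf{Enc}(x,\kappa)$ for its distribution when $H$ and $z$ are uniform.

For $v=G(r)r$, the encoding can be computed in time $\mathsf{poly}(a)$ from $a,p,\kappa,r,H,z$. These data take $O(\log N)+p\ell+a+|H|+|z|$ bits. Hence there are a polynomial $\tau$ and a constant $c_1$ such that, for all $v\in V$ and all $\kappa,H,z$,
$$\mathrm K^{\tau(a)}\big(\mathsf{Enc}(v,\kappa;H,z)\big)\le B+a-\mathrm{val}(\kappa)+c_1\log N.\tag{1}$$
The profile is written explicitly in this description. Therefore $\tau$ does not depend on the time we will spend finding profiles.

**The test.** Let $d=\lceil c\log(\tau(a)B)\rceil+4$, where $c$ is the constant in (G). On input $w\in\{0,1\}^B$, the test $T$ runs the algorithm of (G), with error at most $1/8$, on $(w,1^{B-d},1^{\tau(a)})$. If $B<d$, it rejects. Let $A(x,\kappa)$ be the probability that $T$ accepts $\mathsf{Enc}(x,\kappa)$.

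Every $w$ with $\mathrm K(w)>B-4$ gives a no-instance, and at most a $1/8$ fraction of strings fail this inequality. The encoding for the empty profile is uniform, so
$$A(\Lambda,\emptyset)\le1/4.\tag{2}$$
If $v\in V$ and $\mathrm{val}(\kappa)\ge a+c_1\log N+d$, then (1) shows that every encoding gives a yes-instance, and $A(v,\kappa)\ge7/8$. Thus, for a constant $c_2$,
$$v\in V\ \text{ and }\ A(v,\kappa)\le1/2\quad\Longrightarrow\quad\mathrm{val}(\kappa)\le a+c_2\log N.\tag{3}$$

**The dynamic program.** Put $\zeta=1/(12N)$ and $\theta_j=1/4+3j\zeta$, so that $\theta_N=1/2$. Let $\tilde A_\omega(x,\kappa)$ be the empirical estimate of $A(x,\kappa)$ from polynomially many trials whose coins are read from a seed $\omega$. The same seed is used for all pairs $(x,\kappa)$.

Call $\omega$ *good* if $|\tilde A_\omega-A|\le\zeta$ on all pairs. There are at most $2^{N+1}(N+2)^N$ pairs. By Hoeffding's inequality and a union bound, polynomially many trials ensure
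$$\Pr[\omega\text{ is not good}]\le1/(N^2+\ell).\tag{4}$$

For every seed we define a profile $\kappa_\omega(x)$ by induction on $|x|$, starting with $\kappa_\omega(\Lambda)=\emptyset$. Write $\kappa+(j,k)$ for $\kappa$ with the pair $(j,k)$ appended. For $u\prec x$, let $k_\omega(u,x)$ be the largest $k\in\{1,\dots,N\}$ with
$$\tilde A_\omega\big(x,\kappa_\omega(u)+(|x|,k)\big)\le\theta_{|x|}-\zeta,$$
and let it be $0$ if there is no such $k$. Among the profiles $\kappa_\omega(u)+(|x|,k_\omega(u,x))$ with $u\prec x$, let $\kappa_\omega(x)$ be one of largest value. Break ties in favor of the shortest $u$.

Put $\phi_\omega(x)=\mathrm{val}(\kappa_\omega(x))$. Then $\phi_\omega(\Lambda)=0$, and for $x\ne\Lambda$,
$$\phi_\omega(x)=\max_{u\prec x}\big(\phi_\omega(u)+k_\omega(u,x)-\ell\big).\tag{5}$$
We can compute $\phi_\omega(x)$ by processing the prefixes of $x$ in order, with $O(N^3)$ evaluations of $\tilde A_\omega$. For every seed, $-\ell\le\phi_\omega(x)\le N^2$, where the lower bound comes from $u=\Lambda$.

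**Claim 5.1.** *If $\omega$ is good, then $A(x,\kappa_\omega(x))\le\theta_{|x|}$ for all $x$. Consequently, $\phi_\omega(v)\le a+c_2\log N$ for all $v\in V$.*

*Proof.* We use induction on $|x|$, with (2) as the base case. Let $\kappa_\omega(x)=\kappa_\omega(u)+(|x|,k)$. If $k\ge1$, the bound follows from the choice of $k$ and the goodness of $\omega$. If $k=0$, then $\mathsf{Enc}(x,\kappa_\omega(x))=\mathsf{Enc}(u,\kappa_\omega(u))$, and the induction hypothesis applies. The second assertion follows from (3). ◇

**Claim 5.2.** *If $\omega$ is good, then $2^{-\phi_\omega}$ is $D_0$-balanced, where $D_0=1+N2^\ell(72N^3+1)$.*

*Proof.* Fix a string $u$, a length $j$ with $|u|<j\le N$, and an integer $0\le k<N$. Let
$$Y=\{x\in\{0,1\}^j:u\prec x,\ k_\omega(u,x)=k\},\qquad\kappa'=\kappa_\omega(u)+(j,k+1).$$
For each $x\in Y$, the maximality of $k$ and Claim 5.1 give
$$A(x,\kappa')>\theta_j-2\zeta\ge\theta_{|u|}+\zeta\ge A(u,\kappa_\omega(u))+\zeta.\tag{6}$$

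Suppose that $Y$ is nonempty, and let $X$ be uniform on $Y$. All hash values in $\mathsf{Enc}(X,\kappa')$ except the last depend only on $u$ and on the matrices $H_i$ with $i\le|u|$. Hence $\mathsf{Enc}(X,\kappa')$ is obtained from the pair $(H_j^{k+1},H_j^{k+1}X)$ by a randomized map that does not otherwise depend on $X$.

Applied to $(H_j^{k+1},U_{k+1})$, the same map produces $\mathsf{Enc}(u,\kappa_\omega(u))$, because the uniform bits become part of the padding. By (6) and Lemma 4.1,
$$\zeta\le\tfrac12\sqrt{2^{k+1}/|Y|},\qquad\text{that is,}\qquad|Y|2^{-k}\le72N^2.$$

Now sum over $0\le k<N$. At most $2^N$ strings of length $j$ have $k_\omega(u,x)=N$, so
$$\sum_{x\succ u,\ |x|=j}2^{-k_\omega(u,x)}\le72N^3+1.$$
By (5), $2^{-\phi_\omega(x)}\le2^\ell\,2^{-\phi_\omega(u)}\,2^{-k_\omega(u,x)}$. Summing over $j$ and adding the term $x=u$ proves the claim. ◇

**Removing the seed.** Define $\Phi(x)=\mathbb E_\omega[\phi_\omega(x)]$ and $\mu_a=2^{-\Phi}$. Then $\mu_a(\Lambda)=1$.

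Let $\Phi'$ be the same expectation conditioned on $\omega$ being good. The range of $\phi_\omega$ and (4) give $|\Phi-\Phi'|\le1$. By Jensen's inequality and Claim 5.2,
$$\sum_{v\succeq u}2^{\Phi'(u)-\Phi'(v)}\le\mathbb E\Big[\sum_{v\succeq u}2^{\phi_\omega(u)-\phi_\omega(v)}\ \Big|\ \omega\text{ good}\Big]\le D_0.$$
So $\mu_a$ is $4D_0$-balanced, and $D_0$ is polynomially bounded in $a$. Claim 5.1 gives $\mu_a(v)\ge2^{-a}/(2N^{c_2})$ for $v\in V$. This proves Items 1 and 2.

Finally, averaging $\phi_\omega(x)$ over $\mathsf{poly}(N,\gamma^{-1})$ independent seeds estimates $\Phi(x)$ within $\gamma/4$ with probability $3/4$. Exponentiating proves Item 3. □

## 6 Extrapolation from Balanced Weights

### 6.1 Summing over a Subtree

**Lemma 6.1.** *Let $w$ be a $D$-balanced function on $\{0,1\}^{\le N}$ with values in $\{2^k:k\in\mathbb Z\}$. Let $g$ take dyadic values with $0\le g\le w$. Given $N,D,x,\xi$ and oracles for $w$ and $g$, one can estimate $\sum_{v\succeq x}g(v)$ within $\pm\xi w(x)$ with probability $0.99$. The time is polynomial in $N$, $D$, $\xi^{-1}$, and the bit length of the oracle answers.*

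*Proof.* Define a recursive random variable $Z(u)$ as follows. For each child $ub$ of $u$, put $\rho_b=w(ub)/w(u)$. If $\rho_b\ge1$, it is an integer, and we set $C_b=\rho_b$. Otherwise, let $C_b$ be a Bernoulli variable of mean $\rho_b$. In both cases, $\mathbb E C_b=\rho_b$ and $\mathrm{Var}\,C_b\le\rho_b$. Return
$$Z(u)=\frac{g(u)}{w(u)}+\sum_b\sum_{i=1}^{C_b}Z_i(ub),$$
where the $Z_i(ub)$ are recursive calls and all random choices are independent. Strings of length $N$ have no children.

By induction from the leaves,
$$\mathbb E Z(u)=\frac1{w(u)}\sum_{v\succeq u}g(v)\le D.$$
In the same way, the expected number of calls is $\sum_{v\succeq u}w(v)/w(u)\le D$. The formula for the variance of a random sum gives
$$\mathrm{Var}\,Z(u)=\sum_b\Big(\rho_b\,\mathrm{Var}\,Z(ub)+\mathrm{Var}(C_b)\,(\mathbb EZ(ub))^2\Big)\le\sum_b\rho_b\big(\mathrm{Var}\,Z(ub)+D^2\big).$$
Multiplying by $w(u)$ and unrolling the recursion, we get
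$$w(u)\,\mathrm{Var}\,Z(u)\le D^2\sum_{v\succ u}w(v)\le D^3w(u).$$

Average $q=\lceil200D^3\xi^{-2}\rceil$ independent copies of $w(x)Z(x)$, and abort if the total number of calls exceeds $200qD$. By Chebyshev's inequality, the average is inaccurate with probability at most $1/200$. By Markov's inequality, we abort with probability at most $1/200$. □

### 6.2 The Approximation Scheme

*Proof of Theorem 2.4.* Take $\mu=\mu_a$, $N$, and $V$ from Lemma 5.1 and its proof. Round $D=D(a)$ up to a power of two. Put $F(x)=\sum_{v\succeq x}\mu(v)$, so that $F(\Lambda)\le D$.

Define $R=R_a$ as follows. Choose $u\in\{0,1\}^{\le N}$ with probability $\mu(u)/F(\Lambda)$, append uniform bits, and keep the first $a$ bits. For $|x|\le a$,
$$R(x)=\frac{F(x)+\sum_{u\prec x}2^{|u|-|x|}\mu(u)}{F(\Lambda)}\ge\frac{\mu(x)}D>0.\tag{7}$$

Let $\xi=\gamma\eta/(20D^2)$. Amplify the FPRAS for $\mu$ to failure probability $2^{-N-1}/100$, and use one random string for all calls to it. With probability $0.99$, this defines a function $\tilde\mu$ with $\tilde\mu(v)\in(1\pm\xi)\mu(v)$ for all $v$. We condition on this event, and clock the algorithm so that it is efficient in any case.

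Let $w(v)$ be the least power of two that is at least $\tilde\mu(v)$. Then $\mu/2\le\tilde\mu\le w\le3\mu$, so $w$ is $6D$-balanced.

*Estimating $R(x)$.* Lemma 6.1 with $g=\tilde\mu$ estimates $F(x)$ with error at most $\xi F(x)+3\xi\mu(x)\le4\xi F(x)$. The same holds for $F(\Lambda)$. Substitute these estimates and $\tilde\mu$ into (7). Since $\xi\le1/20$, the result is within $10\xi R(x)$ of $R(x)$.

*Estimating $S_a(x)$.* Let $g(v)=2^{-a}/(2D)$ for $v\in V$, and let $g(v)=0$ otherwise. This function is computable in polynomial time, and $g\le\mu/2\le w$. Moreover, $S_a(x)=2D\sum_{v\succeq x}g(v)$. So Lemma 6.1 estimates $S_a(x)$ with error at most $6D\xi\mu(x)$, which is at most $6D^2\xi R(x)$ by (7).

With probability at least $0.96$, all estimates succeed. The error in $M_{a,\eta}(x)$ is then at most
$$(10+6D^2)\xi R(x)\le\gamma\eta R(x)\le\gamma M_{a,\eta}(x).\qquad\square$$

**Corollary 6.1.** *Under (G), every sampler has a randomized next-bit algorithm $\mathsf{Ext}$, running in time $\mathsf{poly}(a,\eta^{-1})$ for $\eta\le1/2$, with the following property. Let $P$ be the distribution on $\{0,1\}^a$ obtained by generating bits with $\mathsf{Ext}$ one at a time, with fresh coins. Then, whenever $|xy|\le a$,*
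$$P(y\mid x)\ge(1-\eta)M_{a,\eta}(y\mid x).\tag{8}$$
*In particular, $P$ has full support, and $P\ge2^{-1/2}S_a$ pointwise when $\eta=1/8$.*

*Proof.* Let $M=M_{a,\eta}$ and $\gamma=\eta/(4a)$. On input $x$, estimate $M(x0)$ and $M(x1)$ within a factor $1\pm\gamma$, with total failure probability at most $\gamma$. Output a bit with probabilities proportional to the estimates. This last step uses rejection sampling, cut off so that it fails with probability at most $\gamma$. On failure, output $0$. Then
$$P(b\mid x)\ge(1-\gamma)^2\,\frac{1-\gamma}{1+\gamma}\,M(b\mid x)\ge(1-\eta/a)M(b\mid x).$$
Multiplying at most $a$ such inequalities gives (8). Taking $x=\Lambda$ gives $P\ge(1-\eta)^2S_a$, and $(7/8)^2>2^{-1/2}$. □

## 7 Inductive Inference with Solomonoff's Bound

### 7.1 Finite Horizon

The next lemma is standard. Its first part is Solomonoff's argument [Sol78], and its second part uses the Hellinger martingale (see, e.g., [HM07]).

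**Lemma 7.1.** *Let $\mathcal X$ and $P$ be distributions on sequences of $m$ symbols. Suppose that $P$ has full support and $P\ge2^{-k}\mathcal X$ pointwise. Then the predictor $L(x_{<i})=P(\cdot\mid x_{<i})$ satisfies*
$$\sum_i\mathbb E[\mathrm{KL}_i]\le k,\qquad\Pr\Big[\sum_i\Delta_i^2>k\ln2+2\ln\beta^{-1}\Big]\le\beta.$$

*Proof.* By the chain rule, the first sum is $\mathbb E\log(\mathcal X(x)/P(x))\le k$.

For the second bound, let $\alpha_i=\sum_y\sqrt{\mathcal X(y\mid x_{<i})P(y\mid x_{<i})}>0$, and put
$$Z=\prod_{i=1}^m\frac1{\alpha_i}\sqrt{\frac{P(x_i\mid x_{<i})}{\mathcal X(x_i\mid x_{<i})}}.$$
Each factor has conditional mean $1$ under $\mathcal X$. So $\mathbb EZ=1$, and $Z\le1/\beta$ with probability at least $1-\beta$.

The Cauchy–Schwarz inequality gives $\Delta_i^2\le1-\alpha_i^2$, and hence $\alpha_i^{-2}\ge e^{\Delta_i^2}$. Therefore $Z^2\ge2^{-k}\exp(\sum_i\Delta_i^2)$, and the bound follows. □

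*Proof of Theorem 2.2.* Consider the sampler with parameters $(s,t)$ that draws an $s$-bit program, runs it for $t$ steps, and outputs what it prints. On the first $mn\le t$ bits, its distribution is pointwise at least $2^{-s-1}\mathcal X$.

Let $L$ generate the next $n$ bits with the algorithm $\mathsf{Ext}$ for this sampler, using $\eta=1/8$. Corollary 6.1 gives $P\ge2^{-s-3/2}\mathcal X$. Both items now follow from Lemma 7.1. □

*Proof of Theorem 2.1.* We may assume $s,n\le t$, since otherwise no program prints $m\ge s$ symbols in time $t$. The algorithm of Theorem 2.2 then runs in time $\mathsf{poly}(t)$. For $m\ge s\epsilon^{-2}\delta^{-1}$, the inequalities of Markov and Pinsker give
$$\Pr_{i,x}[\Delta_i>\epsilon]\le\frac{\ln2}2\cdot\frac{s+3/2}{m\epsilon^2}\le\frac s{m\epsilon^2}\le\delta.\qquad\square$$

### 7.2 Infinite Horizon

On an infinite sequence, the predictor must change its prior as the time bound grows, and each change may cost $O(s)$. Theorem 2.4 lets us keep consecutive priors statistically close, which makes these costs summable.

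*Proof of Theorem 2.3.* We define a sampler with parameter $N$. For each $0\le k\le N$, with probability $2^{-k-1}$, it runs a uniformly random program of length $k$. For $i\le N$, its $i$-th output bit is the $i$-th bit printed by the program if that bit appears within $p(k+i)$ steps, and is $0$ otherwise. With the remaining probability $2^{-N-1}$, the sampler outputs $N$ uniform bits.

For $j\ge0$, put $N_j=2^{2^j}$ and $\eta_j=1/N_j$. Let $M_j$ be the mixture of Theorem 2.4 for $N=N_j$ and $\eta=\eta_j$, restricted to its first $N_j$ bits. Put $N_{-1}=0$. In round $i$, where $N_{j-1}<i\le N_j$, our predictor runs the algorithm $\mathsf{Ext}$ for $M_j$ on the entire past. Since $N_j\le\max\{2,i^2\}$, this takes time $\mathsf{poly}(i)$.

Let $\Pi$ be a $p$-time source with $|\Pi|\le s$ and output distribution $\mathcal X$. Put $C=2^{2s+2}$. We need two facts.

First, $\mathcal X\le CM_j$ on $\{0,1\}^{N_j}$. If $|\Pi|\le N_j$, the sampler selects $\Pi$ with probability at least $2^{-2s-1}$. Otherwise, its uniform branch gives every string probability at least $2^{-2N_j-1}\ge2^{-2s-1}$. Passing to the mixture loses a factor of at most $2$.

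Second, on the first $N_j$ bits,
$$\Delta_{\rm tv}(M_j,M_{j+1})\le\eta_j+\eta_{j+1}+2^{-N_j-1}\le3/N_j.$$
Indeed, the two samplers can be coupled to agree on these bits unless the smaller one takes its uniform branch.

Let $x^j$ denote the first $N_j$ bits of $x\sim\mathcal X$. The two facts give
$$\mathbb E\,\frac{M_{j+1}(x^j)}{M_j(x^j)}=1+\sum_{y\in\{0,1\}^{N_j}}\frac{\mathcal X(y)}{M_j(y)}\big(M_{j+1}(y)-M_j(y)\big)\le1+\frac{3C}{N_j}.\tag{9}$$

Let $P$ be the distribution induced by our predictor. By (8) and $\prod_j(1-\eta_j)\ge1/4$,
$$P(x^J)\ge\frac14\prod_{j=0}^J\frac{M_j(x^j)}{M_j(x^{j-1})}=\frac{M_J(x^J)}4\prod_{j=0}^{J-1}\frac{M_j(x^j)}{M_{j+1}(x^j)}.$$
The chain rule, the first fact, Jensen's inequality, and (9) now yield
$$\sum_{i\le N_J}\mathbb E[\mathrm{KL}_i]=\mathbb E\log\frac{\mathcal X(x^J)}{P(x^J)}\le2+\log C+\sum_{j\ge0}\log\Big(1+\frac{3C}{N_j}\Big).$$

There are $O(\log s)$ indices with $N_j<C$, and each contributes $O(s)$. The other terms sum to $O(1)$. Letting $J\to\infty$ proves the bound. By Pinsker's inequality, $\sum_i\Delta_i^2$ has finite expectation, so $\Delta_i\to0$ almost surely. □

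## 8 Distributional and Agnostic Learning in IID Cases

We prove Corollary 2.1. The samplers in this section stop each program after $t$ steps, and truncate or pad its output to the required format. We apply Corollary 6.1 with $\eta=1/8$.

*Proof of Item 1.* Let $m$ be the least power of two with $\epsilon^2m\ge s+2+2\ln\delta^{-1}$. Use the sampler that draws an $s$-bit program and runs it $m$ times independently. Then $P\ge2^{-s-3/2}\mathcal D^m$.

By Lemma 7.1, the samples $x_1,\dots,x_m$ satisfy $\sum_i\Delta_i^2\le\epsilon^2m$ with probability at least $1-\delta$. Output the circuit that picks $i\sim[m]$ and samples from $P(\cdot\mid x_{<i})$. Its distance from $\mathcal D$ is at most $\frac1m\sum_i\Delta_i\le\epsilon$. □

For Item 2, we hide the label from the predictor whenever its prediction is already correct by a large margin. This rule is modelled on the reduction from constrained to unconstrained online learning of Cutkosky and Orabona [CO18].

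*Proof of Item 2.* Let $\theta\in(\epsilon/6,\epsilon/3]$ be a power of two. Let $m$ be the least power of two with $\theta^2m\ge2s+3+2\ln(4/\delta)$.

The sampler draws two $s$-bit programs and outputs $m$ independent labelled examples. The first program samples each example. The second computes a sign for it, and the label equals this sign with probability $(1+\theta)/2$. Let $f$ attain $\mathrm{opt}$. Then, for *every* sequence,
$$P(z_1y'_1\cdots z_my'_m)\ge2^{-2s-3}\prod_{i=1}^m\mathcal D(z_i)\,\frac{1+\theta y'_if(z_i)}2.\tag{10}$$

**The learner.** For a history $h$ and an example $z$, put $b(h,z)=P(+1\mid hz)-P(-1\mid hz)$. Estimate it by running $\mathsf{Ext}$ polynomially many times, with one fixed random string for all $(h,z)$. With probability $1-\delta/4$, all the resulting dyadic estimates $\tilde b(h,z)$ have error at most $\theta^2$. Condition on such a string.

Start with $h_0=\Lambda$. In round $i$, let $u_i(z)=\tilde b(h_{i-1},z)/\theta$, and let $\hat u_i(z)$ be its truncation to $[-1,1]$. Draw a labelled example $(z_i,y_i)$.

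- If $y_iu_i(z_i)\le1$, put $i$ in the set $I$ and let $y'_i=y_i$.
- Otherwise, let $y'_i$ be a fresh uniform sign.

Set $h_i=h_{i-1}z_iy'_i$. On input $z$, the final hypothesis picks $i\sim[m]$ and outputs a sign with mean $\hat u_i(z)$.

**Analysis.** Write $b_i=b(h_{i-1},z_i)$ and $f_i=f(z_i)$, and put
$$Z=\prod_{i=1}^m\frac{P(z_i\mid h_{i-1})}{\mathcal D(z_i)}\prod_{i\notin I}(1+b_iy'_i).$$
The contribution of each round has conditional mean at most $1$, as one sees by averaging over $y'_i$ and then over $(z_i,y_i)$. So $Z\le4/\delta$ except with probability $\delta/4$. By Azuma's inequality, $\sum_{i\notin I}y'_if_i\ge-\theta m$ except with probability $e^{-\theta^2m/2}\le\delta/4$. Assume both bounds.

Inequality (10) says that
$$Z\prod_{i\in I}(1+b_iy_i)\ge2^{-2s-3}\prod_{i=1}^m(1+\theta y'_if_i).$$
Take natural logarithms. Use $\ln(1+x)\le x$ on the left, and $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$ on the right. By the choice of $m$,
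$$\sum_{i\in I}b_iy_i\ge\theta\sum_{i\in I}y_if_i-3\theta^2m,\qquad\text{so}\qquad\sum_{i\in I}y_i\big(u_i(z_i)-f_i\big)\ge-4\theta m.$$
For $i\in I$, truncation can only increase $y_iu_i(z_i)$. For $i\notin I$, we have $y_i\hat u_i(z_i)=1\ge y_if_i$. Hence
$$\sum_{i=1}^my_i\big(\hat u_i(z_i)-f_i\big)\ge-4\theta m.$$

Each summand lies in $[-2,2]$, and $\hat u_i$ is fixed before $(z_i,y_i)$ is drawn. By Azuma's inequality, the sum exceeds the sum of its conditional means by more than $2\theta m$ with probability at most $e^{-\theta^2m/2}\le\delta/4$. So, with probability at least $1-\delta$ overall,
$$\frac1m\sum_i\mathbb E_{(z,y)}[y\,\hat u_i(z)]\ge\mathbb E_{(z,y)}[yf(z)]-6\theta.$$
The error of the hypothesis is therefore at most $\mathrm{opt}+3\theta\le\mathrm{opt}+\epsilon$. □

## References

- [AV94] D. Aldous and U. Vazirani. "Go with the winners" algorithms. FOCS 1994.
- [BCGL92] S. Ben-David, B. Chor, O. Goldreich, and M. Luby. On the theory of average case complexity. *J. Comput. Syst. Sci.* 44, 1992.
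- [CO18] A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT 2018.
- [GK22] H. Goldberg and V. Kabanets. A simpler proof of the worst-case to average-case reduction for polynomial hierarchy via symmetry of information. ECCC TR22-007.
- [GK23] H. Goldberg and V. Kabanets. Improved learning from Kolmogorov complexity. CCC 2023.
- [GKLO22] H. Goldberg, V. Kabanets, Z. Lu, and I. C. Oliveira. Probabilistic Kolmogorov complexity with applications to average-case complexity. CCC 2022.
- [GNO26] H. Goldberg, M. Nanashima, and I. C. Oliveira. Learning, compression, and meta-complexity. arXiv:2610.16535, 2026.
- [HILL99] J. Håstad, R. Impagliazzo, L. A. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.* 28, 1999.
- [Hir20] S. Hirahara. Non-disjoint promise problems from meta-computational view of pseudorandom generator constructions. CCC 2020.
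- [Hir22] S. Hirahara. Symmetry of information from meta-complexity. CCC 2022.
- [HM07] M. Hutter and A. Muchnik. On semimeasures predicting Martin-Löf random sequences. *Theor. Comput. Sci.* 382, 2007.
- [HN21] S. Hirahara and M. Nanashima. On worst-case learning in relativized Heuristica. FOCS 2021.
- [HN23] S. Hirahara and M. Nanashima. Learning in Pessiland via inductive inference. FOCS 2023.
- [HN25] S. Hirahara and M. Nanashima. Complexity-theoretic universal inductive inference. ECCC TR25-092, Revision 1.
- [IL90] R. Impagliazzo and L. A. Levin. No better ways to generate hard NP instances than picking uniformly at random. FOCS 1990.
- [KH51] H. Kahn and T. E. Harris. Estimation of particle transmission by random sampling. *NBS Applied Mathematics Series* 12, 1951.
- [KK25] V. Kabanets and A. Kolokolova. Kolmogorov's approach to P vs. NP: chain rules for time-bounded Kolmogorov complexity. ECCC TR25-089, Revision 1, 2026.
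- [SJ89] A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Inf. Comput.* 82, 1989.
- [Sol64] R. J. Solomonoff. A formal theory of inductive inference, Parts I and II. *Inf. Control* 7, 1964.
- [Sol78] R. J. Solomonoff. Complexity-based induction systems: comparisons and convergence theorems. *IEEE Trans. Inf. Theory* 24, 1978.

## A A Matching Lower Bound on Round Complexity

The proof is an application of Assouad's hypercube method.

**Proposition A.1.** *There is a constant $c_0$ such that, whenever $\epsilon\le1/16$, $\delta\le1/5$, and $s\ge c_0\log\log\epsilon^{-1}$, every inference algorithm has round complexity*
$$\sigma(s,1,\epsilon^{-1},\delta^{-1})\ge\frac{\lfloor s/2\rfloor}{512\,\epsilon^2\delta}.$$

*Proof.* Choose $\beta=2^{-j}$ with $\epsilon<\beta\le2\epsilon$. Put $k=\lfloor s/2\rfloor$ and $q=1/(32\beta^2)$. Then $q$ is an integer and $q\ge1/(128\epsilon^2)$.

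For $\alpha\in\{\pm1\}^k$, the program $\Pi_\alpha$ cycles forever through $k$ coins with means $1/2+\alpha_1\beta,\dots,1/2+\alpha_k\beta$, and prints independent tosses. Its length is $k+O(\log k+\log j)$, which is at most $s$ if $c_0$ is large. Let $m=\max\{\sigma,kq\}$, and take $t$ large enough for all these programs to print $m$ bits.

Fix a round $i\le kq$. Let $\alpha$ and $\alpha'$ differ only in the coin used in that round. The history contains at most $q$ tosses of this coin. Each contributes $2\beta\ln\frac{1+2\beta}{1-2\beta}\le16\beta^2$ nats to the KL divergence between the two distributions of the history. By Pinsker's inequality, their total variation distance is at most $\sqrt{8q\beta^2}=1/2$.

The two correct forecasts are at distance $2\beta>2\epsilon$. So on each history, the algorithm has $\Delta_i>\epsilon$ for at least one of $\alpha$ and $\alpha'$. The two failure probabilities therefore sum to at least $1/2$.

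Averaging over $\alpha$, some $\Pi_\alpha$ causes at least $kq/4$ failures in expectation. Hence $\delta m\ge kq/4$. Since $\delta<1/4$, this forces $m>kq$, and so $\sigma=m\ge kq/(4\delta)$. □

## B Necessity of the Assumption and of the Perturbation

The converse to Theorem 2.2 is the usual passage from prediction to compression.

**Proposition B.1.** *If a $\mathsf{poly}(s,t)$-time algorithm $L$ satisfies Item 1 of Theorem 2.2 for $n=1$, then (G) holds.*

*Proof.* Let $(x,1^s,1^t)$ be an instance with $m=|x|\ge2$; shorter strings are handled by a table. If $m>t$, it is not a yes-instance, and we reject. Otherwise, if $s\ge2m$, it is not a no-instance for large $c$, and we accept.

In the remaining case, define a distribution $P'$ on $\{0,1\}^m$ by
$$P'(b\mid u)=(1-1/m)\Pr[L(u)=b]+1/(2m).$$
Each conditional probability is at least $1/(2m)$. So sampling approximates $P'(x)$ within a factor of $2$ in polynomial time, with high probability. Accept if the estimate is at least $2^{-s-5}$.

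If $\mathrm K^t(x)\le s$, apply Item 1 to the deterministic program for $x$. This gives $P'(x)\ge(1-1/m)^m2^{-s-3/2}\ge2^{-s-4}$, so we accept.

Conversely, at most $2^{s+6}$ strings of length $m$ have $P'(x)\ge2^{-s-6}$, and they can be listed given $(m,s,t)$. Each therefore has $\mathrm K(x)\le s+O(\log t)$. For large $c$, we thus reject every no-instance. □

**Proposition B.2.** *If the conclusion of Theorem 2.4 holds with running time $\mathsf{poly}(a,\log\eta^{-1},\gamma^{-1})$, then $\mathsf{NP}\subseteq\mathsf{BPP}$.*

*Proof.* Consider the sampler that draws a uniform string $\varphi$ of a given length and a uniform assignment. It prints $\varphi$, followed by a bit that indicates whether $\varphi$ encodes a formula satisfied by the assignment.

Take $\eta=2^{-a-3}$. If $\varphi$ is satisfiable, then $M_{a,\eta}(\varphi1)\ge2^{-a-1}$. Otherwise, $M_{a,\eta}(\varphi1)\le2^{-a-3}$. An estimate with $\gamma=1/2$ separates the two cases. □
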